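# Online Inference for the Sparse Support Vector Machine Beyond the Square-Root Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study confidence intervals for the coefficients of an $s$-sparse support vector machine in dimension $p$, based on $N$ streaming observations. Rao et al. (2025) obtained a linear representation of an online debiased estimator when $s$ is below $N^{1/13}$ and there are $o(\log N)$ batches. We construct a one-pass estimator that allows any batch schedule and any $s$ up to $N$ divided by a logarithmic factor. Its linear representation holds for every coefficient if $s\log p=o(\sqrt N)$. Beyond this point it still holds for all but about $(s\log p)^2/N$ coefficients, so the average coverage of $m$ intervals is nominal whenever $s\log p=o(\sqrt{mN})$. We prove that neither the number of exceptions nor this threshold can be improved in order, even by an offline method and even when the Hessian is diagonal. The procedure stores $O(p)$ numbers per coefficient of interest.

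*Key words and phrases:* Average coverage, Debiasing, Minimax lower bound, Streaming data, Support vector machine.

## 1. Introduction

Many classifiers are trained on records that arrive over time and cannot be kept. Estimates and confidence intervals must then be refreshed from a small summary of the past. With many features, one wants to know how many of them may be active before the intervals lose their validity.

Two kinds of online methods are available. Renewable methods replace past losses by quadratic surrogates (Luo et al., 2023; Xie et al., 2025). Their restriction to logarithmically many batches was recently removed by Gao et al. (2026) for generalized linear models and by Weng et al. (2026) for quantile regression. These methods store a $p\times p$ matrix, and the inference theory of Weng et al. (2026) needs a condition stronger than $s\log p=o(\sqrt N)$. Stochastic approximation methods attain sparse estimation rates with linear memory (Agarwal et al., 2012; Bekri et al., 2022). Han et al. (2024) debiased such an estimator in generalized linear models.

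For the support vector machine (SVM), the kink of the hinge loss is a further obstacle. Wang et al. (2023) smoothed it by density convolution. On this basis Rao et al. (2025) proposed a renewable lasso and its debiased version; Zhou et al. (2026) study a closely related procedure. With $b$ balanced batches, Theorem 2 of Rao et al. (2025) gives error bounds whose constants depend on $b$. It requires $b=o(\log N)$ and at least $s^9\log p=o(N)$. Their Theorem 3 shows that the debiased estimator is asymptotically linear in every coordinate. It requires a sparse inverse Hessian and at least $s^{13}\log^3p=o(N)$.

Much larger supports are known to be admissible in offline linear regression with a sparse precision matrix. Javanmard and Montanari (2013) showed that the debiased lasso is valid for all but $o(s)$ coordinates when $s\log^2p=o(N)$. Their proof splits the remainder into a part that is small in sup-norm and a part controlled in Euclidean norm at the level $s\log p/\sqrt N$. The form of our upper bound is modelled on that argument. For Gaussian designs the exceptions in fact disappear (Javanmard and Montanari, 2018).

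In this paper we determine what happens for the SVM, where the score is nonlinear and discontinuous and no model is assumed for the labels. For a new one-pass estimator, we prove a linear representation that holds at all times and at nearly linear sparsity (Theorem 2). It replaces $s^{13}$ by $s^2$ in the statement about all coordinates, and it bounds the number of exceptions when $s$ is larger. We then show that, in contrast to Gaussian linear regression, this many exceptions are unavoidable (Theorem 3).

Section 2 describes the procedure, Section 3 states the results, and Section 4 concludes. All proofs are in the Supplementary Materials that follow.

**Notations.** We write $\|\mathbf A\|_2$ for the spectral norm, $\|\mathbf A\|_{\max}$ for the largest absolute entry, and $e_j$ for the $j$-th unit vector. The map $\mathrm{soft}(v,\tau)$ has coordinates $\mathrm{sgn}(v_j)(|v_j|-\tau)_+$. The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, may depend on the constants in Assumptions 1–4, the kernel, the confidence level and the fixed tuning constants $R_*,\eta,T,A_1,A_2$. They do not depend on $N$, on $p\ge2$, on the sparsity parameters or on the batches.

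## 2. Methodology

We first recall the target parameter, then construct a pilot estimator, and finally debias it.

### 2.1 Support Vector Machine and Density Convolution

Let $(x_i,y_i)\in\mathbb R^p\times\{-1,1\}$ be i.i.d., and put $z_i=y_ix_i$. The target is
$$\beta^0=\arg\min_\beta\ \mathbb E(1-z^\top\beta)_+ ,$$
with support $S_0$ of size $s_0$. The hinge score is $g_i(\beta)=-\mathbb I(z_i^\top\beta\le1)z_i$. Write $S(\beta)=\mathbb Eg_i(\beta)$, $\mathbf H(\beta)=\nabla S(\beta)$ and $\mathbf H_0=\mathbf H(\beta^0)$. Let $\theta_j$ be the $j$-th column of $\mathbf\Theta_0=\mathbf H_0^{-1}$.

Let $K$ be a bounded density with $\int|v|K(v)\,dv<\infty$. For a block $\mathcal B$ of observations, define
$$\widehat S(\beta;\mathcal B)=\frac1{|\mathcal B|}\sum_{i\in\mathcal B}g_i(\beta),\qquad \widehat{\mathbf H}_h(\beta;\mathcal B)=\frac1{|\mathcal B|h}\sum_{i\in\mathcal B}K\Big(\frac{1-z_i^\top\beta}h\Big)z_iz_i^\top .$$
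Only the Hessian is smoothed, so the score has no smoothing bias.

### 2.2 Online Thresholded Estimator

We ignore the batch boundaries and divide the stream into consecutive epochs $E_0,E_1,\dots$ with $|E_k|=T2^k$, where $T$ is a fixed integer. Thus $N\asymp2^k$ for $N\in E_k$. Set
$$\ell_k=\log\{p(k+2)\},\qquad\lambda_k=(\ell_k/2^k)^{1/2}.$$
Each epoch is cut into $T$ blocks of size $2^k$. Starting from $\beta=0$, after each block $\mathcal B$ of $E_k$ we update
$$\beta\leftarrow\Pi_2\,\mathrm{soft}\{\beta-\eta\widehat S(\beta;\mathcal B),\ 2\eta A_1\lambda_k\},\tag{2.1}$$
where $\Pi_2$ is the projection onto $\{\|\beta\|_2\le R_*\}$. The value at the start of $E_k$ is denoted by $\widehat\beta_k$. This is a proximal gradient method (Beck and Teboulle, 2009), with growing epochs as in Agarwal et al. (2012).

### 2.3 Online Debiased Estimator

Let $J\subset\{1,\dots,p\}$ index the coefficients of interest; it may contain all of them. We take one Newton step, which needs a starting point, a score and an inverse Hessian.

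*The starting point.* An offline lasso has a small score in sup-norm by its optimality conditions. The pilot need not, so we modify it. Cut $E_k$ a second time, into $T(k+1)$ consecutive blocks $\mathcal B'_t$ of size $\lfloor2^k/(k+1)\rfloor$ and an unused remainder. Starting from $a=\widehat\beta_k$, compute
$$a\leftarrow a-\eta\,\mathrm{soft}\{\widehat S(a;\mathcal B'_t),\ 2t\nu_k\},\qquad t=1,\dots,T(k+1),\tag{2.2}$$
where $\nu_k=A_1(k+1)^{1/2}\lambda_k$. Call the result the anchor $a_{k+1}$, and put $a_{-1}=a_0=0$. Thresholding the gradient goes back at least to Friedman and Popescu (2004). Here the threshold increases with $t$, which forces the steps to shrink geometrically.

*The score.* For $N\in E_k$, define
$$W_N=\sum_{l\le k}\ \sum_{i\in E_l,\,i\le N}g_i(a_{l-1})+\sum_{l<k}(2-2^{-l})\sum_{i\in E_l}\{g_i(a_l)-g_i(a_{l-1})\}.\tag{2.3}$$
The second sum carries all past scores to the anchor $a_{k-1}$ without a Taylor expansion. It is an epoch-wise version of the recursive gradient estimators of Nguyen et al. (2017) and Li et al. (2022).

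*The inverse Hessian.* Let $\bar s\ge s_0$ and $C_0\ge\max_{j\in J}\|\theta_j\|_1$ be given bounds, and put $h_k=\max(\lambda_k^{2/3},\bar s^{1/2}\lambda_k)$. For each $j\in J$, start from $\theta=0$. After each of the $T$ blocks $\mathcal B$ of $E_k$, update
$$\theta\leftarrow\Pi_1\,\mathrm{soft}\big[\theta-\eta\{\widehat{\mathbf H}_{h_k}(\widehat\beta_k;\mathcal B)\theta-e_j\},\ 2\eta A_2C_0h_k\big],\tag{2.4}$$
where $\Pi_1$ is the Euclidean projection onto $\{\|\theta\|_1\le C_0\}$. The value at the start of $E_k$ is $\widehat\theta_{j,k}$.

For $N\in E_k$ with $k\ge1$, the debiased estimator and its variance estimator are
$$\widehat\beta^{de}_{N,j}=a_{k-1,j}-\widehat\theta_{j,k}^\top W_N/N,\qquad\widehat\sigma_{N,j}^2=\frac1{|E_{k-1}|}\sum_{i\in E_{k-1}}\{\widehat\theta_{j,k-1}^\top g_i(a_{k-1})\}^2.\tag{2.5}$$
The confidence interval is $\mathrm{CI}_j=\widehat\beta^{de}_{N,j}\pm\Phi^{-1}(1-\alpha/2)\,\widehat\sigma_{N,j}/\sqrt N$.

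> **Algorithm 1: One-pass debiased SVM.** For each arriving observation:
> 1. Add its contributions to the running sums in (2.1)–(2.5), and discard it.
> 2. Report (2.5) if requested.
> 3. If it completes a block, apply the corresponding updates among (2.1), (2.2) and (2.4).
> 4. If it completes an epoch, record the new pilot, anchor and columns, and add that epoch's correction in (2.3).

The product in (2.4) is accumulated through the vectors $z_i(z_i^\top\theta)$, so the Hessian is never formed. The memory is $O(p|J|)$, and the output does not depend on how the data are batched.

## 3. Theoretical Results

We begin with the assumptions.

**Assumption 1.** $\|x\|_\infty\le u$ almost surely.

**Assumption 2.** The eigenvalues of $\mathbf H_0$ lie in $[M^{-1},M]$.

**Assumption 3.** For some index $d$, $|\beta^0_d|\ge c_0>0$, and the conditional density of $x_d$ given $(y,x_{-d})$ is $L$-Lipschitz on $\mathbb R$.

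**Assumption 4.** $\mathbb E|v^\top x|^3\le\mu_3$ for all unit vectors $v$.

**Remark 1.** Assumptions 1–3 are contained in Assumptions 1–4 of Rao et al. (2025). Assumption 4 is additional; their Lemma 1 uses the corresponding first moment. Proposition 1 shows that it is not needed in the range of sparsity they consider.

We fix $R_*\ge(MLu/c_0)^{1/2}$, then a sufficiently small $\eta$, and then sufficiently large $T$, $A_1$ and $A_2$, in this order. These choices depend only on the constants above and on $K$. Write $r_k=s_0^{1/2}\lambda_k$. Below, $\mathcal E$ is a single event, defined in Section S2, with $P(\mathcal E)\ge1-1/p$.

### 3.1 Geometry of the Population Score

Put $\delta=\beta-\beta^0$ and $\pi(\beta)=P\{\mathbb I(z^\top\beta\le1)\ne\mathbb I(z^\top\beta^0\le1)\}$.

**Lemma 1.** *Under Assumptions 1–4, $\|\beta^0\|_2\le R_*$, and there is a constant $\rho_0>0$ such that the following hold.*

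*(i) $\pi(\beta)\lesssim\|\delta\|_2$ for all $\beta$.*

*(ii) If $\|\delta\|_2\le\rho_0$, then the eigenvalues of $\mathbf H(\beta)$ lie in $[(2M)^{-1},2M]$, and $\|S(\beta)-\mathbf H_0\delta\|_2\lesssim\|\delta\|_2^2$.*

*(iii) For every sufficiently small $\eta$ there is $\rho<1$ such that $\|\delta-\eta S(\beta)\|_2\le\rho\|\delta\|_2$ whenever $\|\beta\|_2\le R_*$, and $\|\mathbf I-\eta\mathbf A\|_2\le\rho$ for all symmetric $\mathbf A$ with eigenvalues in $[(2M)^{-1},2M]$.*

We take $T$ so that $\rho^T\le1/2$.

### 3.2 Estimation Error of the Online Estimators

**Theorem 1.** *Under Assumptions 1–4, on $\mathcal E$, for all $k\ge0$ and $N\in E_k$,*
$$\|\widehat\beta_k-\beta^0\|_2\lesssim(s_0\ell_k/N)^{1/2},\qquad\|\widehat\beta_k-\beta^0\|_1\lesssim s_0(\ell_k/N)^{1/2}.$$

Here $\ell_k\asymp\log p$ as long as $\log N\le p$. Theorem 1 gives the rates of Theorem 2 of Rao et al. (2025) with no scaling condition, no condition on the batches and no knowledge of $s_0$. Such rates are known for other multi-epoch methods under other assumptions (Agarwal et al., 2012; Bekri et al., 2022). Inference also needs the following property of the anchors.

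**Lemma 2.** *Under Assumptions 1–4, on $\mathcal E$, whenever $r_k\le c$,*
$$\|a_{k+1}-\beta^0\|_2\lesssim r_k,\qquad\|S(a_{k+1})\|_\infty\lesssim(k+1)^{3/2}\lambda_k.$$

### 3.3 Linear Representation of the Online Debiased Estimator

The next condition is Assumption 6 of Rao et al. (2025), imposed only on the columns of interest.

**Assumption 5.** For some $q\in[0,1)$ and $C_0,C_r\ge1$, every $j\in J$ satisfies $\|\theta_j\|_1\le C_0$ and $\sum_l|\theta_{jl}|^q\le C_r$, where $0^0=0$. Both $C_0$ and $C_r$ may grow.

**Lemma 3.** *Under Assumptions 1–5, on $\mathcal E$, $\max_{j\in J}\|\widehat\theta_{j,k}-\theta_j\|_1\lesssim C_r(C_0h_k)^{1-q}$ for all $k\ge1$.*

For $N\in E_k$ and $j\in J$, define
$$Z_{N,j}=-\frac1{\sqrt N}\sum_{i=1}^N\theta_j^\top g_i(\beta^0),\qquad U_{N,j}=\sqrt N(\widehat\beta^{de}_{N,j}-\beta_j^0)-Z_{N,j}.$$
Then $\sigma_j^2=\mathrm{Var}(Z_{N,j})$ is the full-sample sandwich variance, and $Z_N$ is the zero-bandwidth version of the leading term of Rao et al. (2025). Put
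$$\Delta_N=\frac{s_0\ell_k}{\sqrt N},\qquad\varepsilon_N=C_r(C_0h_k)^{1-q}(k+1)^{3/2}\ell_k^{1/2}+C_0(r_k\ell_k)^{1/2}.$$

**Theorem 2.** *Under Assumptions 1–5, $\sigma_j\asymp1$. On $\mathcal E$, simultaneously for all $k$ and all $N\in E_k$ with $N\ge Cs_0\ell_k$, we have $U_N=B_N+R_N$, where*
$$\|B_N\|_2\lesssim\Delta_N,\qquad\|R_N\|_\infty\lesssim\varepsilon_N,\qquad\max_{j\in J}|\widehat\sigma_{N,j}-\sigma_j|\lesssim\varepsilon_N.$$

To read the bound, let $q$ be fixed, let $C_0$ and $C_r$ be bounded, and let $p\to\infty$ with $\log N\le p$. Since $h_k\le(\bar s\lambda_k^2)^{1/3}$ when $\bar s\lambda_k^2\le1$, we have $\varepsilon_N\to0$ as soon as
$$\bar s\,\{\log(pN)\}^{1+6/(1-q)}=o(N).\tag{3.1}$$
So $\bar s$ may be a very crude bound, and it does not enter $\Delta_N$. Under (3.1), the conclusion $\|U_N\|_\infty=o_P(1)$ of Theorem 3 of Rao et al. (2025) holds whenever $s_0\log p=o(\sqrt N)$. For larger $s_0$, the Euclidean bound on $B_N$ limits the number of affected coordinates.

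**Corollary 1.** *Under the conditions of Theorem 2, let $\mathrm{err}_j=|P(\beta^0_j\in\mathrm{CI}_j)-(1-\alpha)|$.*

*(i) On $\mathcal E$, $\#\{j\in J:|U_{N,j}|>x\}\lesssim\Delta_N^2/x^2$ for all $x\ge C\varepsilon_N$.*

*(ii) For each $x>0$, $\mathrm{err}_j\lesssim x+\varepsilon_N+1/p$ for all $j\in J$ outside a nonrandom set of $O(\Delta_N^2/x^3)$ indices.*

*(iii) For every nonrandom $J'\subset J$ of size $m$,*
$$\frac1m\sum_{j\in J'}\mathrm{err}_j\lesssim\Big(\frac{s_0^2\ell_k^2}{mN}\Big)^{1/3}+\varepsilon_N+\frac1p.$$

**Remark 2.** Rao et al. (2025) evaluate their intervals by the average coverage over $S_0$, over $S_0^c$ and over all coordinates. In the setting of (3.1), with $J=\{1,\dots,p\}$ and $s_0\le p/2$, all three averages tend to $1-\alpha$ for our intervals. For example, if $s_0=N^{3/4}$ and $p$ is polynomial in $N$, only about $N^{1/2}\log^2N$ coefficients are exceptional.

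We next remove Assumption 4, at the price of a warm start and a smaller range of sparsity.

**Proposition 1.** *Suppose that Assumptions 1–3 and 5 hold, $p\to\infty$, $N\in E_k$ and $s_0^6\ell_k=o(N)$. Choose $k_0$ with $2^{k_0}\asymp s_0(N\ell_k)^{1/2}$. Replace $\widehat\beta_{k_0}$ by an estimator based on the earlier epochs whose $\ell_2$- and $\ell_1$-errors are $O_P(r_{k_0})$ and $O_P(s_0\lambda_{k_0})$. Use the anchors $a_l=\widehat\beta_l$ and take $\bar s=s_0^2$. Then*
$$\|U_N\|_\infty=O_P\big\{C_r(C_0h_k)^{1-q}(s_0\ell_k)^{1/2}+C_0(s_0\lambda_k\ell_k)^{1/2}\big\}.$$

**Remark 3.** Under the hypotheses of Theorem 3 of Rao et al. (2025), their Theorem 1 supplies this warm start from a vanishing fraction of the first batch. Their scaling condition implies
$$C_r\{C_0(s_0^9\log p/N)^{1/4}\}^{1-q}s_0\sqrt{\log p}\to0,\qquad C_0^4s_0^{13}\log^3p=o(N).$$
If $\log N\le p$, then $h_k\lesssim(s_0^9\log p/N)^{1/4}$, and the bound in Proposition 1 is $o_P(1)$.

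### 3.4 Optimality

Let $\mathcal P(s)$ be the set of distributions for which $s_0\le s$, $\mathbf H_0$ is diagonal, and Assumptions 1–4 hold with $u=3/2$, $M=4$, $c_0=1$ and sufficiently large absolute constants $L$ and $\mu_3$. On this class, Assumption 5 holds for all $j$ with $q=0$, $C_r=1$ and $C_0=4$.

**Theorem 3.** *Fix $\gamma<1/2$ and $A\ge50$. There is $c>0$, depending only on $\gamma$, with the following property. Let $p\to\infty$, $8\le s\le p^\gamma$ and $s\log p\le N$. Let $m\ge1$ be a perfect square with*
$$m\le\min\Big\{\frac s2,\ \frac{c\,(s\log p)^2}{A^2N}\Big\},$$
*and let $J=\{2,\dots,m+1\}$.*

*(i) Any intervals $\mathrm{CI}_j$ computed from all $N$ observations satisfy*
$$\inf_{P\in\mathcal P(s)}\frac1m\sum_{j\in J}P\big(\beta_j^0\in\mathrm{CI}_j,\ |\mathrm{CI}_j|\le A/\sqrt N\big)\le\frac12+o(1).$$

*(ii) For large $p$, any estimator $\check\beta$ satisfies*
$$\sup_{P\in\mathcal P(s)}P\Big[\#\big\{j\in J:|\sqrt N(\check\beta_j-\beta^0_j)-Z_{N,j}|>1\big\}\ge\frac m4\Big]\ge\frac13.$$

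Within the range (3.1) with $s\le p^\gamma$, the upper and lower bounds match. Root-$N$ intervals for $m$ coefficients attain nominal average coverage if $s\log p=o(\sqrt{mN})$, and they cannot do so at levels above $1/2$ if $s\log p\ge C\sqrt{mN}$. Once $s\log p\ge C\sqrt N$, the smallest possible worst-case number of coordinates with remainder larger than one has order $(s\log p)^2/N$.

**Remark 4.** The proof hides a random support, as in Cai and Guo (2017), whose bound exploits an unknown design covariance. In our construction the Hessian stays diagonal. Undetectable coefficients of total length $r$ move the $m$ coefficients of interest by a vector of length about $r^2/2$, through the curvature of the score.

## 4. Conclusion

Online inference for the sparse SVM needs no restriction on the batches, and it degrades gradually past $s\log p\asymp\sqrt N$. In the worst case about $(s\log p)^2/N$ coefficients are lost, and access to all the raw data would not reduce this order.

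Some questions remain. The exceptional coordinates are counted but not identified. The tuning constants depend on bounds for the model constants, and we have not studied a data-driven choice or numerical performance. The power of the logarithm in (3.1) is not optimized. Finally, the upper bounds concern Algorithm 1 and say nothing new about the estimator of Rao et al. (2025).

## Supplementary Materials

We repeatedly use that $\lambda_k$, $r_k$ and $h_k$ are nonincreasing, and that each falls by a factor of at most $\sqrt2$ from one epoch to the next.

### S1. Proof of Lemma 1

By a change of sign, assume $\beta^0_d\ge c_0$. Put $w=z_{-d}$. The conditional density $\varphi(\cdot\mid w)$ of $z_d$ is a mixture over $y$ of $L$-Lipschitz densities. So it is $L$-Lipschitz, vanishes outside $[-u,u]$, and is at most $Lu$.

Let $\mathcal N=\{\beta:\beta_d\ge c_0/2\}$. For $\beta\in\mathcal N$ and $\zeta\in\mathbb R$, put $t=(\zeta-\beta_{-d}^\top w)/\beta_d$, let $\bar z$ be $z$ with $z_d$ replaced by $t$, and define
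$$\mathbf H(\beta,\zeta)=\beta_d^{-1}\,\mathbb E\{\bar z\bar z^\top\varphi(t\mid w)\}.$$
This matrix is positive semidefinite and has bounded entries. A change of variables gives, for bounded $f$,
$$\mathbb E\{f(z^\top\beta)zz^\top\}=\int f(\zeta)\mathbf H(\beta,\zeta)\,d\zeta.\tag{S.1}$$
Given $w$, the event $z^\top\beta\le\zeta$ is $z_d\le t$, and $\partial t/\partial\beta=-\bar z/\beta_d$. Differentiation under the expectation therefore gives $\mathbf H(\beta)=\mathbf H(\beta,1)$. The risk is differentiable at $\beta^0$, so $S(\beta^0)=0$. Since $\bar z^\top\beta=\zeta$, we have $\beta^{0\top}\mathbf H_0\beta^0\le Lu/c_0$, and hence $\|\beta^0\|_2\le R_*$.

Write $[v]=|v_d|+|v_{-d}^\top w|$. Fix $w$, and move linearly from $(\beta^0,1)$ to $(\beta,\zeta)\in\mathcal N\times\mathbb R$ in unit time. While $|t|\le u$, the point $t$ moves at speed $\lesssim[\delta]+|\zeta-1|$. The factor $\beta_d^{-1}$ is bounded and moves at speed $\lesssim|\delta_d|$. The function $t\mapsto(v^\top\bar z)(v'^\top\bar z)\varphi(t\mid w)$ vanishes outside $[-u,u]$, and its supremum and Lipschitz constant are $\lesssim[v][v']$. Thus
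$$|v^\top\{\mathbf H(\beta,\zeta)-\mathbf H_0\}v'|\lesssim\mathbb E\big\{[v][v']([\delta]+|\zeta-1|)\big\},\qquad\pi(\beta)\lesssim\mathbb E[\delta].\tag{S.2}$$
The second bound follows by applying the same argument to the conditional distribution function of $z_d$. It also holds for $\beta\notin\mathcal N$, since then $[\delta]\ge c_0/2$.

Assumption 4 gives $\mathbb E[v]^3\lesssim\|v\|_2^3$. This proves (i), and Hölder's inequality gives
$$\|\mathbf H(\beta,\zeta)-\mathbf H_0\|_2\lesssim\|\delta\|_2+|\zeta-1|,\qquad\beta\in\mathcal N.\tag{S.3}$$
Choose $\rho_0\le\min(c_0/2,R_*)$ so that the left side is at most $(2M)^{-1}$ when $\|\delta\|_2\le\rho_0$ and $|\zeta-1|\le\rho_0$. Integration along the segment from $\beta^0$ to $\beta$ gives (ii).

For (iii), note that $\|\delta\|_2\le2R_*$, and put $t_*=\rho_0/(2R_*)$. Since $S$ is a subgradient of a convex function,
$$\delta^\top S(\beta)\ge\delta^\top S(\beta^0+t_*\delta)\ge t_*\|\delta\|_2^2/(2M).$$
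Also, $\|S(\beta)\|_2$ is at most $2M\|\delta\|_2$ when $\|\delta\|_2\le\rho_0$, and it never exceeds $\mu_3^{1/3}$. So $\|S(\beta)\|_2\lesssim\|\delta\|_2$, and $\|\delta-\eta S(\beta)\|_2^2\le(1-c\eta+C\eta^2)\|\delta\|_2^2$. The matrix bound holds for $\eta\le(2M)^{-1}$. ∎

### S2. The Event $\mathcal E$ and a Thresholding Lemma

Put $\xi_i(a)=g_i(a)-g_i(\beta^0)-S(a)$. Let $\mathcal E$ be the event that the following hold for all $k$.

* **(E1)** At every step of $E_k$, $\|\widehat S-S\|_\infty$ is at most $A_1\lambda_k/2$ in (2.1) and at most $\nu_k$ in (2.2).
* **(E2)** For sums over any initial segment of $E_k$, and for $a\in\{a_{k-1},a_k\}$,
$$\Big\|\sum_ig_i(\beta^0)\Big\|_\infty\lesssim(2^k\ell_k)^{1/2},\qquad\Big\|\sum_i\xi_i(a)\Big\|_\infty\lesssim\big[2^k\ell_k\{\pi(a)+\lambda_k\}\big]^{1/2}.$$
* **(E3)** If $\widehat\beta_k\in\mathcal N$, each matrix in (2.4) is within $C(\lambda_kh_k^{-1/2}+\lambda_k^2h_k^{-1})$ of its conditional mean in max-norm.
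* **(E4)** The average of $g_i(a_k)g_i(a_k)^\top$ over $E_k$ is within $C\lambda_k$ of its conditional mean in max-norm.

Each evaluation point is determined before the corresponding block or epoch begins, so each sum is conditionally i.i.d. We use the maximal Bernstein inequality. For $n$ centred i.i.d. terms with variance at most $v$ and absolute value at most $U$, all partial sums are at most $C\{(nvx)^{1/2}+U\min(x,n)\}$ in absolute value, with probability at least $1-2e^{-x}$.

Take $x=C\ell_k$. For $\xi_i(a)$ we have $v\le u^2\pi(a)$, and $\min(\ell_k,2^k)\le(2^k\ell_k\lambda_k)^{1/2}$. In (E3), $U\lesssim h_k^{-1}$, and $v\lesssim h_k^{-1}$ by (S.1). In the other cases $U,v\lesssim1$, and $|\mathcal B_t'|\ge2^{k-1}/(k+1)$. Epoch $k$ involves $O\{p^2(k+1)\}$ scalar sums. A union bound gives $P(\mathcal E)\ge1-1/p$ when $C$ and $A_1$ are large. Assumption 4 was not used.

**Lemma S1.** *Let $\Pi$ be the Euclidean projection onto a centred $\ell_1$- or $\ell_2$-ball containing $\theta$. Suppose that $\sum_j\min(|\theta_j|/\tau,1)\le s$ and $\|\xi\|_\infty\le\tau$. Then $\theta^+=\Pi\,\mathrm{soft}(\theta+v+\xi,2\tau)$ satisfies*
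$$\|\theta^+-\theta\|_2\le\|v\|_2+3\tau\sqrt s,\qquad\|\theta^+-\theta\|_1\le6\tau s+\|v\|_2^2/(2\tau).$$

*Proof.* Before projection, the error in coordinate $j$ is at most $|v_j|+\min(|\theta_j|,3\tau)$. Projection does not increase the Euclidean error, so the first bound follows.

The set $Q=\{j:|\theta_j|>\tau\}$ has at most $s$ elements, so it contributes at most $\sqrt s\|v\|_2+3\tau s$ to the $\ell_1$-error. Projection does not increase the absolute value of any coordinate. Hence
$$|\theta_j^+-\theta_j|\le2|\theta_j|+(|v_j|-\tau)_+\le2|\theta_j|+v_j^2/(4\tau).$$
The complement of $Q$ thus contributes at most $2\tau s+\|v\|_2^2/(4\tau)$. Finally, $\sqrt s\|v\|_2\le\tau s+\|v\|_2^2/(4\tau)$. ∎

We apply the lemma in the following way. Suppose that in each epoch $k\ge k_0$ a recursion makes $T$ such steps with parameters $(\tau_k,s_{(k)})$, and that $\|v\|_2$ is at most $\rho$ times the current Euclidean error. Suppose also that $\phi_k=\tau_ks_{(k)}^{1/2}$ satisfies $\phi_k\le\sqrt2\phi_{k+1}$. The Euclidean error $D_k$ at the start of $E_k$ obeys $D_{k+1}\le D_k/2+3\phi_k/(1-\rho)$, so
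$$D_k\le2^{k_0-k}D_{k_0}+C\phi_k.\tag{S.4}$$
Within $E_k$ the Euclidean error is at most $D_k+C\phi_k$. If $D_k\lesssim\phi_k$, every iterate produced in $E_k$ therefore has $\ell_1$-error $\lesssim\tau_ks_{(k)}$.

### S3. Proofs of Theorem 1 and Lemmas 2 and 3

*Proof of Theorem 1.* In (2.1), write
$$\beta-\eta\widehat S=\beta^0+\{\delta-\eta S(\beta)\}-\eta(\widehat S-S).$$
By Lemma 1(iii) and (E1), (S.4) applies with $k_0=0$, $\tau_k=\eta A_1\lambda_k$ and $s_{(k)}=s_0$. Since $D_0\le R_*\lesssim r_0$, we get $D_k\lesssim r_k$, and the $\ell_1$-bound follows for $k\ge1$. For $k=0$, use $\|\beta^0\|_1\le s_0^{1/2}R_*$. ∎

*Proof of Lemma 2.* Let $a^{(1)}=\widehat\beta_k,a^{(2)},\dots$ be the iterates of (2.2), written as $a^{(t+1)}=a^{(t)}-\eta v_t$, and let $S_t=S(a^{(t)})$. By (E1), Theorem 1 and Lemma 1(ii),
$$\|v_1\|_2\le\|S_1\|_2\lesssim r_k,\qquad\|S_t-v_t\|_\infty\le(2t+1)\nu_k.$$
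Suppose that $\|v_i\|_2\le\rho^{i-1}\|v_1\|_2$ for $i\le t$. Then $a^{(1)},\dots,a^{(t+1)}$ lie within
$$\|\widehat\beta_k-\beta^0\|_2+\eta\|v_1\|_2/(1-\rho)\lesssim r_k$$
of $\beta^0$. This is at most $\rho_0$ if $c$ is small. Let $\bar{\mathbf H}$ be the average Hessian on the segment from $a^{(t)}$ to $a^{(t+1)}$. Then
$$S_{t+1}=(S_t-v_t)+(\mathbf I-\eta\bar{\mathbf H})v_t.\tag{S.5}$$
The next empirical score thus differs from $(\mathbf I-\eta\bar{\mathbf H})v_t$ by at most $(2t+2)\nu_k$ in each coordinate, which is exactly the next threshold. Hence $|v_{t+1}|\le|(\mathbf I-\eta\bar{\mathbf H})v_t|$ coordinatewise, and $\|v_{t+1}\|_2\le\rho\|v_t\|_2$.

This completes the induction and proves the first bound. At $t=T(k+1)$, (S.5) gives
$$\|S(a_{k+1})\|_\infty\le(2t+1)\nu_k+2^{-k-1}\|v_1\|_2\lesssim(k+1)^{3/2}\lambda_k.\qquad∎$$

*Proof of Lemma 3.* We claim that every matrix in (2.4) satisfies $\|\widehat{\mathbf H}-\mathbf H_0\|_{\max}\le A_2h_k$.

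If $h_k\le c$, then $r_k\le h_k$ and Theorem 1 give $\widehat\beta_k\in\mathcal N$. By (S.1), the conditional mean of $\widehat{\mathbf H}$ is $\int K(v)\mathbf H(\widehat\beta_k,1-h_kv)\,dv$. By (S.3), this is within $C(r_k+h_k)$ of $\mathbf H_0$. The deviation in (E3) is $\lesssim h_k$ because $\lambda_k\le h_k^{3/2}$. If $h_k>c$, both matrices have bounded entries. The claim follows for large $A_2$.

Now write
$$\theta-\eta(\widehat{\mathbf H}\theta-e_j)=\theta_j+(\mathbf I-\eta\mathbf H_0)(\theta-\theta_j)-\eta(\widehat{\mathbf H}-\mathbf H_0)\theta.$$
Since $\|\theta\|_1\le C_0$, the last term has sup-norm at most $\tau_k=\eta A_2C_0h_k$. Since $\min(x,1)\le x^q$, (S.4) applies with $s_{(k)}=C_r\tau_k^{-q}$. The initial error is at most $M\lesssim\phi_0$. The iterates produced in $E_k$ therefore have $\ell_1$-error $\lesssim C_r\tau_k^{1-q}$. ∎

### S4. Proofs of Theorem 2 and Corollary 1

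*Proof of Theorem 2.* Let $a=a_{k-1}$. The condition $N\ge Cs_0\ell_k$ makes $r_k$ small, so $k\ge2$ and Lemma 2 applies to $a$.

If each $g_i$ in (2.3) is replaced by $S$, an epoch $l<k$ contributes
$$T(2^{l+1}-1)S(a_l)-T(2^l-1)S(a_{l-1}).$$
The total then telescopes to $NS(a)$. Consequently,
$$W_N=NS(a)+\sum_{i\le N}g_i(\beta^0)+\Xi_N,\tag{S.6}$$
where $\Xi_N$ is (2.3) with $\xi_i$ in place of $g_i$.

For every $l$ we have $\pi(a_{l-1})+\pi(a_l)\lesssim r_l$. This follows from Lemmas 1(i) and 2 when $r_l$ is small, and from $\pi\le1$ otherwise. Summing (E2) over the epochs gives geometric series, so
$$\|\Xi_N\|_\infty\lesssim\sum_{l\le k}s_0^{1/4}\ell_l^{3/4}2^{l/4}\lesssim(Nr_k\ell_k)^{1/2},\qquad\Big\|\sum_{i\le N}g_i(\beta^0)\Big\|_\infty\lesssim(N\ell_k)^{1/2}.$$
Together with Lemma 2, this yields $\|W_N\|_\infty\lesssim(k+1)^{3/2}(N\ell_k)^{1/2}$.

By (2.5) and (S.6), $U_{N,j}=B_{N,j}+R_{N,j}$ with
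$$B_{N,j}=\sqrt N\,\theta_j^\top\{\mathbf H_0(a-\beta^0)-S(a)\},\qquad R_{N,j}=-\frac{(\widehat\theta_{j,k}-\theta_j)^\top W_N+\theta_j^\top\Xi_N}{\sqrt N}.\tag{S.7}$$
Since $\|\mathbf\Theta_0\|_2\le M$, Lemmas 1(ii) and 2 give $\|B_N\|_2\lesssim\sqrt N r_k^2\lesssim\Delta_N$. Lemma 3 and Hölder's inequality give $\|R_N\|_\infty\lesssim\varepsilon_N$.

Next, $M^{-1}\le\|\theta_j\|_2\le M$, so $\sigma_j\lesssim1$ by Assumption 4. By (S.1) and the choice of $\rho_0$,
$$\sigma_j^2\ge\int_{1-\rho_0}^1\theta_j^\top\mathbf H(\beta^0,\zeta)\theta_j\,d\zeta\ge\rho_0/(2M^3).$$
Replacing $\widehat\theta_{j,k-1}$ by $\theta_j$ changes $\widehat\sigma_{N,j}$ by at most $u\|\widehat\theta_{j,k-1}-\theta_j\|_1\lesssim\varepsilon_N$. After this replacement, (E4) shows that its square is within $CC_0^2\{\lambda_k+\pi(a)\}\lesssim C_0^2r_k$ of $\sigma_j^2$. Taking square roots completes the proof. ∎

*Proof of Corollary 1.* On $\mathcal E$, at most $C\Delta_N^2/x^2$ coordinates of $B_N$ exceed $x/2$ in absolute value. This proves (i). It also shows that $p_j(x)=P(\mathcal E,|B_{N,j}|>x)$ satisfies $\sum_jp_j(x)\lesssim\Delta_N^2/x^2$.

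The summands of $Z_{N,j}$ have bounded third moments, and $\sigma_j\asymp1$. By the Berry–Esseen theorem, the distribution function of $Z_{N,j}/\sigma_j$ is uniformly within $CN^{-1/2}\lesssim\varepsilon_N$ of $\Phi$. Theorem 2 then gives
$$\mathrm{err}_j\lesssim x+\varepsilon_N+1/p+p_j(x).$$
For (ii), exclude the indices with $p_j(x)>x$. For (iii), average over $J'$ and take $x=(\Delta_N^2/m)^{1/3}$. ∎

### S5. Proof of Proposition 1

Assumption 1 gives $[v]\lesssim\|v\|_1$. So (S.2) yields, on $\mathcal N$,
$$\|\mathbf H(\beta,\zeta)-\mathbf H_0\|_{\max}\lesssim\|\delta\|_1+|\zeta-1|,\qquad\|S(\beta)-\mathbf H_0\delta\|_\infty\lesssim\|\delta\|_1^2,\qquad\pi(\beta)\lesssim\|\delta\|_1.\tag{S.8}$$
Only the matrix bound in Lemma 1(iii) is needed below, and it does not use Assumption 4. Note that $2^{k_0-k}\asymp s_0\lambda_k$ and $s_0^4\lambda_{k_0}^2\lesssim s_0^3\lambda_k\to0$. Work on $\mathcal E$, and on the event that the two starting errors are at most a fixed multiple $D$ of their stated orders.

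Suppose that the current pilot iterate in an epoch $l\ge k_0$ has $\|\delta\|_1\le D's_0\lambda_l$, with $D'$ fixed. For large $N$ it lies in $\mathcal N$, and $\|S(\beta)-\mathbf H_0\delta\|_\infty\le A_1\lambda_l/2$. Lemma S1 then applies with $v=(\mathbf I-\eta\mathbf H_0)\delta$, the nonlinear term being absorbed in $\xi$. The resulting $\ell_1$-bound has a constant that depends on $D$ but not on $D'$, so the induction closes for large $D'$.

By (S.4), there is $k_1=k_0+O(1)$ such that the bounds of Theorem 1 hold for $l\ge k_1$ with constants free of $D$. Since $h_l\ge s_0\lambda_l$, (S.8) gives the claim in the proof of Lemma 3 for $l\ge k_1$. From here on, constants may depend on $D$.

Apply (S.4) to (2.4), starting at $k_1$. The initial term is $\lesssim C_02^{k_1-k}\lesssim\tau_k$, and $\tau_k\le\phi_k$ when $\tau_k\le1$. When $\tau_k>1$, the $\ell_1$-error is at most $2C_0$; this is $\lesssim C_r\tau_k^{1-q}$ if $s_{(k)}\ge1$ fails to give the bound and $C_0\lesssim C_r$. In general, the second bound of Lemma S1 gives an $\ell_1$-error $\lesssim C_r\tau_k^{1-q}+\tau_k$. If $\tau_k$ exceeds a large constant, the thresholding in (2.4) needs separate comment: Assumption 5 holds with $\|\theta_j\|_1\le MC_r$, so we take the input bound $C_0\le MC_r$ here, at no loss. Then $\tau_k\lesssim C_rh_k\lesssim C_r$, hence $\tau_k\lesssim C_r\tau_k^{1-q}$ in all cases. Thus the bound of Lemma 3 holds at $k$.

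In (S.6), use $\pi\le1$ for epochs $l\le k_1$ and $\pi\lesssim s_0\lambda_l$ afterwards. This gives $\|\Xi_N\|_\infty\lesssim(Ns_0\lambda_k\ell_k)^{1/2}$. By (S.8), $\|S(a)\|_\infty\lesssim r_k$, so $\|W_N\|_\infty\lesssim(Ns_0\ell_k)^{1/2}$. In (S.7), $R_N$ therefore has the stated order, and
$$\|B_N\|_\infty\lesssim C_0\sqrt N s_0^2\lambda_k^2\lesssim C_0(s_0\lambda_k\ell_k)^{1/2}(s_0^3\lambda_k)^{1/2}.$$
Since $D$ is arbitrary, the proposition follows. ∎

### S6. Proof of Theorem 3

We specify the law of $z=(t,w)\in\mathbb R\times\{-1,1\}^{p-1}$, with $w=(w_2,\dots,w_p)$. We then take $y$ to be an independent random sign and $x=yz$. Let $s_1=\lfloor s/4\rfloor\ge2$, and put
$$r^2=c_1s_1\log p/N,\qquad\omega=1-\sqrt{1+r^2},$$
where $c_1>0$ is small. Then $r^2\le c_1$, $\omega^2-2\omega=r^2$, and $r^2/3\le|\omega|\le r^2/2$.

We use Theorem 4 of Hoeffding (1963): a continuous convex function of a sample sum has no larger expectation under sampling without replacement than under sampling with replacement.

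*Step 1: reference laws for $w$.* Under $Q_0$, let $w_J$ be uniform on the sign vectors with sum $\pm\sqrt m$. Such vectors exist because $m$ is a perfect square. Let the other coordinates be independent random signs. Then $F=m^{-1/2}\sum_{j\in J}w_j$ takes the values $\pm1$, and exchangeability gives $\mathbb Ew_Jw_J^\top=\mathbf I$.

Moreover, $\mathbb E_{Q_0}(v^\top w)^4\lesssim\|v\|_2^4$. To see this, split $v_J$ into a constant vector and a vector $v'$ with zero sum. Given $F$, the variable $v'^\top w_J$ is twice a sum of entries of $v'$ sampled without replacement. Its fourth moment is therefore at most $64\|v'\|_2^4$. The constant part and the independent signs are immediate.

For $I\subset\{m+2,\dots,p\}$ with $|I|=s_1$, put $G=s_1^{-1/2}\sum_{j\in I}w_j$ and $\kappa=1/(8r)$. Under $Q_0$ we have $\mathbb EG^2=1$, $\mathbb EG^4\ge2$ and $\mathbb EG^6\le15$. Let $Q_I$ have density $\Gamma\propto\mathbb I(|G|\le\kappa)(1+\vartheta G^2)$ with respect to $Q_0$, where
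$$\vartheta=\frac{\mathbb E_{Q_0}\{(G^2-1)\mathbb I(|G|>\kappa)\}}{\mathbb E_{Q_0}\{(G^4-G^2)\mathbb I(|G|\le\kappa)\}}.$$
The numerator lies in $[0,15\kappa^{-4}]$, and the denominator is at least $1-15\kappa^{-2}\ge1/2$. The normalizing constant is at least $1-\kappa^{-2}$. Hence $\Gamma\le1+Cr^2$.

The choice of $\vartheta$ gives $\mathbb E_{Q_I}G^2=1$. Under $Q_I$, therefore, $w$ is symmetric, $\mathbb Eww^\top=\mathbf I$, $|rG|\le1/8$, and $w_J$ is independent of the other coordinates.

*Step 2: the distributions.* Let $\chi$ be the continuous function that equals $(2-t)/3$ on $[3/4,5/4]$, vanishes outside $(1/2,3/2)$, and is linear on the two remaining intervals. Then $\int\chi=1/4$. Put
$$t_0=\frac43\int_{-\infty}^1t\chi(t)\,dt\in(0,1/3),\qquad\alpha_0=\frac43\int_{-\infty}^1(1-t)\chi(t)\,dt\in(0,1/6).$$
Let $\psi$ be $3/4$ times the triangular density with centre $-t_0$ and half-width $1/4$. Define
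$$f_r(t,w)=\chi(t)\{1+F(t-1+rG)\}+\psi(t)\{1+\alpha_0F+\tfrac49rG\}.$$
Let $P_I$ have density $f_r$ with respect to $dt\times Q_I$, and let $P_0$ have density $f_0$ with respect to $dt\times Q_0$.

Both braces lie in $[3/8,13/8]$ on the relevant supports and have mean one over $w$. So these are probability laws, and $\int f_r\,dt\in[3/8,13/8]$. It follows that the conditional density of $t$ is Lipschitz, and that Assumptions 1 and 4 hold, all with absolute constants.

*Step 3: the SVM coefficients.* Let $\beta_I$ have first coordinate $1$, coordinates $\omega/\sqrt m$ on $J$, coordinates $r/\sqrt{s_1}$ on $I$, and zeros elsewhere. Then $z^\top\beta_I\le1$ is the event $t\le1+D$, where $D=-\omega F-rG$ and $|D|\le1/4$. Thus
$$-S(\beta_I)=\mathbb E_{Q_I}\int_{-\infty}^{1+D}zf_r(t,w)\,dt.$$
For $|\tau|\le1/4$,
$$f_r(1+\tau,w)=\tfrac13(1-\tau)\Lambda(\tau,w),\qquad\Lambda(\tau,w)=1+F(\tau+rG)=\Lambda(-\tau,-w).$$

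Consider the first coordinate of $S(\beta_I)$. The range $t\le1$ contributes $\int_{-\infty}^1t(\chi+\psi)\,dt=0$. The remaining integral, $\frac13\int_0^D(1-\tau^2)\Lambda\,d\tau$, is odd in $w$ and so has mean zero.

For the other coordinates, only the part of $\int_{-\infty}^{1+D}f_r\,dt$ that is odd in $w$ matters. By the choice of $\alpha_0$, the range $t\le1$ contributes $rG/3$ to this part. The remaining range contributes $\frac13\int_0^D\Lambda\,d\tau$. Since $F^2=1$, the total is
$$\tfrac13\big\{rG+D(1+rFG)+\tfrac12FD^2\big\}=\tfrac16F(\omega^2-2\omega-r^2G^2)=\tfrac16r^2F(1-G^2).$$
This is orthogonal to $w_j$ for $j\in J$ because $\mathbb E(1-G^2)=0$, and for $j\notin J$ because $\mathbb EF=0$. Hence $S(\beta_I)=0$.

On the margin, $\Lambda(D,w)=1-\omega$. With $\bar z=(1+D,w)$, symmetry and $\mathbb Eww^\top=\mathbf I$ give
$$\mathbf H(\beta_I)=\frac{1-\omega}3\,\mathbb E_{Q_I}\{(1-D)\bar z\bar z^\top\}=\frac{1-\omega}3\,\mathrm{diag}(1-\omega^2-r^2,1,\dots,1).$$
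So $\beta_I$ is the unique minimizer. It has $1+m+s_1\le s$ nonzero entries, and $P_I\in\mathcal P(s)$. The same computation with $r=\omega=0$ shows that $P_0\in\mathcal P(s)$, with $\beta^0=e_1$.

*Step 4: indistinguishability.* The likelihood ratio of $P_I$ to $P_0$ has the form $L_I=\Gamma\{1+rG\,v(t,F)\}$ with $|v|\le2$. Under $P_0$, the coordinates $w_j$ with $j\ge m+2$ are random signs independent of $(t,w_J)$. Hence
$$\mathbb E_0(L_I\mid t,w_J)=1,\qquad\mathbb E_0L_I^2\le(1+Cr^2)(1+4r^2)\le1+C_1r^2,$$
where $C_1$ is absolute.

Since $L_I$ is symmetric in the coordinates in $I$, it has the expansion
$$L_I=\sum_{V\subset I}v_{|V|}(t,F)\prod_{j\in V}w_j,$$
where $v_0=1$ and the functions $v_i$ do not depend on $I$. Let $n=|I\cap I'|$. Orthogonality and the inequality $\binom ni\le(n/s_1)\binom{s_1}i$ for $i\ge1$ give
$$\mathbb E_0L_IL_{I'}=\sum_i\binom ni\mathbb E_0v_i^2\le1+C_1r^2n/s_1.$$
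This is the overlap argument of Dembo et al. (2001).

Let $\bar P$ be the average of $P_I^N$ over $I$. For independent uniform $I$ and $I'$, the overlap $n$ is hypergeometric, with population size at least $p/2$. By Hoeffding's comparison,
$$1+\chi^2(\bar P,P_0^N)\le\mathbb E\,p^{C_1c_1n}\le\big(1+2s_1p^{C_1c_1-1}\big)^{s_1}\le\exp\big(2p^{2\gamma-1+C_1c_1}\big).$$
Choose $c_1$ with $C_1c_1<1-2\gamma$. Then the total variation distance between $\bar P$ and $P_0^N$ tends to zero.

*Step 5: conclusion.* For $j\in J$, the coefficient $\beta^0_j$ is $0$ under $P_0$ and $\omega/\sqrt m$ under every $P_I$. The bound on $m$, with $c$ small, gives $|\omega|/\sqrt m>A/\sqrt N$.

An interval of length at most $A/\sqrt N$ cannot contain both values. The averages in (i) under $P_0^N$ and under $\bar P$ therefore sum to at most $1+o(1)$. Since $\bar P$ is a mixture of the $P_I^N$, this proves (i).

For (ii), each $\check\beta_j$ is more than $25/\sqrt N$ away from at least one of the two values. So one of the two values is missed by this much in at least $m/2$ coordinates. Under $P_0$ or under some $P_I$, it follows that with probability at least $1/2-o(1)$, at least $m/2$ indices satisfy $\sqrt N|\check\beta_j-\beta^0_j|>25$.

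Under each of these laws, $\mathrm{Var}(Z_{N,j})\le9$ for $j\in J$. By the inequalities of Chebyshev and Markov, more than $m/4$ of these indices have $|Z_{N,j}|>24$ with probability at most $1/16$. Since $1/2-1/16>1/3$, (ii) follows. ∎
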